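\documentclass[conference,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{A Separation Between Uniform and Nonuniform Sparse Recovery from Multi-Sensor Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With one sensor and bounded isotropic sampling, recovering all sparse vectors at once costs only logarithmic factors more than recovering a given one. We show that this principle fails for multi-sensor systems with identical sampling under the sparse and distributed signal model. We construct diagonal, piecewise constant sensor profiles and an isotropic distribution of sign vectors for which basis pursuit recovers any given $s$-sparse, evenly distributed vector in $\bbC^N$ from $O(s\log^2N)$ measurements. Yet with as many as $2N$ measurements, the kernel very probably contains a vector with just one nonzero entry in each level. At this sparsity the ratio $N/s$ exceeds every power of $\log N$. The same sensors do give uniform recovery at a near-optimal rate if they sample independently. We also obtain a super-polylogarithmic separation for ordinary Walsh--Hadamard sampling and non-overlapping profiles, using a specially chosen sparsity basis. Both examples are built from a private information retrieval scheme. They do not settle the case of Fourier sampling with diagonal profiles in the canonical basis.
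\end{abstract}

\section{Introduction}
Compressed sensing recovers a sparse vector $x\in\bbC^N$ from data $y=Ax+e$, where $A\in\bbC^{m\times N}$ is random and $\|e\|_2\le\eta$. The usual decoder is basis pursuit:
\begin{equation}\label{BP}
\min_{z\in\bbC^N}\|z\|_1\quad\text{subject to}\quad\|Az-y\|_2\le\eta .
\end{equation}
A guarantee is \emph{nonuniform} if it holds with high probability for each fixed $x$. It is \emph{uniform} if, with high probability, one draw of $A$ works for every $x$ in the signal class. This paper asks whether optimal nonuniform recovery from several sensors implies a comparable uniform guarantee.

\subsection{System models}
We use the parallel acquisition model of Chun and Adcock \cite{CA16,CA17}. There are $C$ sensors, whose profile matrices $H_1,\ldots,H_C\in\bbC^{N\times N}$ obey the joint isometry condition
\begin{equation}\label{iso}
\sum_{c=1}^CH_c^*H_c=I .
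\end{equation}
A distribution $G$ on $\bbC^N$ is isotropic if $\bbE(aa^*)=I$ for $a\sim G$. Such a distribution can be used in two ways.
\begin{itemize}
\item \emph{Identical sampling.} All sensors share independent vectors $a_1,\ldots,a_p\sim G$. Thus $m=pC$ and
\begin{equation}\label{Adef}
A=\frac1{\sqrt p}\begin{bmatrix}B_1^*\\ \vdots\\ B_p^*\end{bmatrix},\qquad B_j=[\,H_1^*a_j\,|\cdots|\,H_C^*a_j\,].
\end{equation}
\item \emph{Distinct sampling.} The $m$ rows of $A$ are independent copies of $\sqrt{C/m}\,a^*H_c$, where $a\sim G$ and the sensor $c$ is uniform and independent of $a$.
\end{itemize}

The signal class is also that of \cite{CA16,CA17}, and is a form of sparsity in levels \cite{AHPR}. Let $\cI=\{I_1,\ldots,I_D\}$ partition the coordinates into levels, and let $1\le\lambda\le D$. The class $\Sigma_{s,\lambda,\cI}$ of \emph{sparse and distributed} vectors consists of the $s$-sparse vectors with at most $\lambda s/D$ nonzero entries in each level. We write $\sigma_{s,\lambda,\cI}(x)_1$ for the $\ell^1$ distance from $x$ to this class. A measurement condition is called optimal if it is linear in $s$ and independent of $C$, up to logarithmic factors.

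\subsection{Earlier work}
For one sensor and bounded isotropic $G$, nonuniform recovery holds with $m\gtrsim s\log N$ \cite{CP}. Uniform recovery holds with $m\gtrsim s\log^{O(1)}N$ \cite{CT,RV,HR}. An extra logarithm is necessary for Walsh--Hadamard sampling \cite{BLLMR}, but the gap is never more than polylogarithmic.

For several sensors, Chun and Adcock \cite{CA16,CA17} proved optimal nonuniform guarantees that apply to every bounded isotropic $G$, under conditions on the profiles. The related results for block sampling in \cite{BBW,ABB} are also nonuniform. The uniform multi-sensor results of \cite{CA20} require subgaussian matrices, and the uniform results for sparsity in levels in \cite{LA} require independently drawn rows. This leaves the question of whether the theorem of Rudelson and Vershynin \cite{RV} has a counterpart at the generality of the nonuniform multi-sensor theory.

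\subsection{Contributions}
We show that it does not. Our examples depend on a large integer $h$. Their levels have size $T=2^h$, and their dimension satisfies
\begin{equation}\label{size}
\log N\le\exp\exp\big(O((\log\log h)^2)\big)=T^{o(1)} .
\end{equation}
In particular, $T$ grows faster than every power of $\log N$.

\begin{theorem}\label{main}
For every sufficiently large $h$ there exist $D$ and $N=TD$ satisfying \eqref{size}, a partition $\cI$ into $D$ levels of size $T$, an isotropic distribution $G$ on $\{-1,1\}^N$, and $C=D$ diagonal profiles that are constant on each level and satisfy \eqref{iso}, with the following properties.
\begin{enumerate}
\item[(a)] \emph{Identical sampling is optimal for each signal.} Let $D\le s\le N$, $1\le\lambda\le D$, $0<\epsilon<1$ and $x\in\bbC^N$. If
\[
m\gtrsim\lambda\cdot s\cdot\log N\cdot\log(N/\epsilon),
\]
then with probability at least $1-\epsilon$ every minimizer $\hat x$ of \eqref{BP} satisfies
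\begin{equation}\label{err}
\|x-\hat x\|_2\lesssim\sigma_{s,\lambda,\cI}(x)_1+\sqrt s\,\eta .
\end{equation}
\item[(b)] \emph{Identical sampling gives no uniform compression.} If $m\le2N$, then with probability at least $1-1/T$ the kernel of $A$ contains a vector with exactly one nonzero entry in each level. No decoder then recovers all of $\Sigma_{D,1,\cI}$, even without noise.
\item[(c)] \emph{Distinct sampling is uniformly optimal.} If $s\le N/2$ and $m\gtrsim s\log^4N$, then with probability at least $1-1/N$ the distinct sampling matrix has restricted isometry constant $\delta_{2s}\le1/3$. Hence \eqref{BP} recovers all $s$-sparse vectors.
\end{enumerate}
\end{theorem}

At $s=D$, each signal needs only $s(N/s)^{o(1)}$ identically sampled measurements, while the class as a whole needs more than $N$. As a function of $N/s$, this gap has the largest possible exponent. Part (c) shows that it is caused by the sharing of samples between sensors.

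The distribution $G$ in Theorem \ref{main} is constructed for the purpose. Theorem \ref{walsh} gives a second example, with ordinary Walsh--Hadamard sampling and non-overlapping profiles, in which the sparsity basis is constructed instead. There the local coherence of \cite{CA16,CA17} is at most $4$. So the abstract recovery theorem of those papers cannot be made uniform at a polylogarithmic cost.

Our main tool is the private information retrieval (PIR) method of Ball, Podolskii and Prior \cite{BPP}, which improved on the scheme of Dvir and Gopi \cite{DG}. The general idea that locally decodable codes obstruct uniform concentration appears in \cite{BNR,BDG}. Here the work lies in realizing such an obstruction with exactly isotropic sampling and diagonal profiles, while keeping basis pursuit optimal for each signal.

\subsection{Notation}
We write $P_\Delta$ for the coordinate projection onto $\Delta$, $e_d$ for a canonical basis vector, and $\|\cdot\|$ for the spectral norm. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute. For $z\in\bbF_2^\ell$, put $z^S=\prod_{i\in S}z_i$. The degree of a function from $\bbF_2^\ell$ to a field of characteristic two is that of its multilinear representation. For a vector indexed by pairs $(d,\sigma)$ with $\sigma\in\bbF_2^h$, put
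\[
\tilde x(d,\alpha)=\sum_\sigma(-1)^{\alpha\cdot\sigma}x(d,\sigma),\qquad\alpha\in\bbF_2^h .
\]
We use the matrix Chernoff inequality \cite{Tropp} in the following form. If $X_j$ are independent positive semidefinite $n\times n$ matrices with $\|X_j\|\le b$ and $\sum_j\bbE X_j=I$, then
\begin{equation}\label{chernoff}
\bbP\Big(\Big\|\sum_jX_j-I\Big\|>\delta\Big)\le2n\exp\big(-\delta^2/(3b)\big),\qquad0<\delta<1 .
\end{equation}

\section{An encoding with affine decoding}
Suppose that $x$ has a single entry $\pm1$ in level $d$. Then $\tilde x(d,\alpha)$ is $-1$ raised to an affine function of $\alpha$, and the position and sign of the entry can produce any affine function. This section shows how such functions can be coordinated across levels to produce an arbitrary function of $\alpha$.

\subsection{Reduction to logarithmic degree}
The next two lemmas adapt \cite{BPP}. The masked products, the flat extension and the staged degree reduction are due to those authors, who also give a version in characteristic two based on blocks of coordinates. We include proofs because we need degree bounds for all the functions involved.

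\begin{lemma}\label{reduce}
Let $\ell,k\ge2$. There are $t=O(\log k)$, $\ell'\le\ell^{O(\log^2k)}$ and, for each $z\in\bbF_2^\ell$, a bijection $\rho\mapsto\tau=\tau(z,\rho)$ of $\bbF_2^{\ell'}$ with the following properties. The first $\ell$ bits of $\tau+\rho$ equal $z$. For every $g:\bbF_2^\ell\to\bbF_2$ of degree at most $k$, there are $\bbF_2$-valued functions $\varphi$ and $\psi_S$ of degree at most $k^{O(1)}$ such that
\[
g(z)=\varphi(\tau)+\sum_{|S|<t}z^S\psi_S(\rho)\qquad\text{for all }z,\rho .
\]
\end{lemma}

\begin{proof}
Let $R=\lceil16\ln k\rceil$ and $t=\lceil2\log_2(5^Rk)\rceil$. Identify $\bbF_2^t$ linearly with the field $\bbK$ of order $2^t$. We build the \emph{seed} $\rho$ and the \emph{message} $\tau$ in $R$ stages. Initially the seed is $\rho_0\in\bbF_2^\ell$ and the message is $u=z+\rho_0$.

Write $\gamma$ for the current seed. An expression has \emph{type} $(j,\kappa)$ if it is a sum of terms $u^S\gamma^J$ with $|S|\le j$ and $|J|\le\kappa$. Thus $g(z)=g(u+\rho_0)$ has type $(k,k)$. We show that one stage turns an expression of type $(j,\kappa)$ into a function of the message plus an expression of type $(\max\{t-1,15j/16\},5\kappa)$. Terms with $|S|<t$ are left unchanged, so we may assume $t\le j\le k\le\kappa\le5^{R-1}k$.

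\emph{The new message.} For each $t$-element set $B\subseteq\{1,\ldots,\ell\}$, view $u_B$ as an element of $\bbK$. Put $\bar u_B=u_B$ if $u_B\ne0$, and $\bar u_B=1$ otherwise. For each $B$ and each seed bit $\gamma_i$, append a fresh element $\beta_{B,i}\in\bbK$ to the seed, and append
\[
y_{B,i}=\gamma_i+\bar u_B\beta_{B,i}
\]
to the message. Since $\bar u_B\ne0$, the map from seeds to messages remains a bijection.

\emph{A change of basis.} For $|S|\ge t$, choose $q=\lfloor|S|/t\rfloor$ disjoint $t$-element sets $B_1,\ldots,B_q\subseteq S$, and let $S_0$ be the rest of $S$. The function
\[
\mu_S(u)=u^{S_0}\prod_{b=1}^q\mathbf 1[u_{B_b}\ne0]
\]
equals $u^S$ plus terms of lower degree. By triangularity it suffices to treat the terms $\mu_S(u)\gamma^J$ with $t\le|S|\le j$ and $|J|\le\kappa$.

\emph{A flat extension of $\gamma^J$.} Let $e=\lceil2\kappa/q\rceil+2$, so that $eq\le5\kappa$ and $e+1\le5\kappa$. There are polynomials $f_1,\ldots,f_q$ on $\bbF_2^J$ of degree at most $e$ that all equal $1$ at the all-ones point $\mathbf 1$, and of which more than $q/2$ vanish at each other point. To see this, let each $f_b(v)$ be a product of $e$ factors $1+r\cdot(v+\mathbf 1)$ with independent uniform $r$. A given $v\ne\mathbf 1$ violates the requirement with probability at most $2^q2^{-eq/2}\le2^{-\kappa}$, and there are fewer than $2^\kappa$ such points.

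Let $\Theta$ be the multilinear polynomial over $\bbF_2$ that equals $1$ exactly on the $q$-bit strings with at most $q/4$ zeros. For vectors of indeterminates $\nu_1,\ldots,\nu_q$, define
\[
F(\gamma_J,\nu)=\Theta\big(f_1(\gamma_J+\nu_1),\ldots,f_q(\gamma_J+\nu_q)\big).
\]
This has total degree at most $5\kappa$, and degree at most $e$ in each $\nu_b$. For Boolean $\gamma_J$, we have $F(\gamma_J,0)=\gamma^J$, and changing at most $q/4$ of the bits $f_b(\gamma_J)$ does not change the value of $\Theta$. By multilinearity, $\Theta$ is constant as a polynomial in any such set of arguments when the others are fixed. Hence, for Boolean $\gamma_J$, the difference $F-\gamma^J$ contains only monomials that involve more than $q/4$ of the vectors $\nu_b$.

\emph{The reduction.} Substitute $\nu_b=\bar u_{B_b}(\beta_{B_b,i})_{i\in J}$. Then $\gamma_J+\nu_b=(y_{B_b,i})_{i\in J}$, so $\mu_SF$ is a function of the message, of degree at most $k+5\kappa$. In the expansion of $\mu_S(F-\gamma^J)$, a monomial of degree $j_b\ge1$ in $\nu_b$ depends on $u_{B_b}$ through
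\[
\mathbf 1[u_{B_b}\ne0]\,\bar u_{B_b}^{\,j_b}=u_{B_b}^{\,j_b}.
\]
Squaring is $\bbF_2$-linear, so the degree of this function is at most the number of binary ones of $j_b$. That number is at most $\log_2(e+1)\le t/2$. Every term therefore has degree at most $|S|-qt/8\le15|S|/16$ in $u$, and at most $5\kappa$ in the new seed. Applying an $\bbF_2$-linear map $\bbK\to\bbF_2$ that fixes $1$ completes the stage.

After $R$ stages the remainder has type $(t-1,5^Rk)$. Substituting $u=z+\rho_0$ gives the stated identity. Each stage multiplies the seed length by at most $1+t\ell^t$, which gives the bound on $\ell'$.
\end{proof}

The coefficients $z^S$ can be removed by additive sharing, a device that goes back to \cite{CGKS}.

\begin{lemma}\label{four}
Let $\ell,k\ge2$. From $z\in\bbF_2^\ell$ and a uniform seed one can form four binary words $w_v$, $v\in\bbF_2^2$, of a common length, each of which is uniformly distributed for every $z$. The seed and the words have length at most $\ell^{O(\log^2k)}$. For every $g:\bbF_2^\ell\to\bbF_2$ of degree at most $k$, there is a function $g'$ of degree at most $k^{O(1)}$ such that $g(z)=\sum_vg'(w_v)$ identically.
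\end{lemma}

\begin{proof}
Take $\rho,\tau,\varphi,\psi_S$ from Lemma \ref{reduce}, and let $\zeta=(\zeta_S)_{|S|<t}$ be uniform. Put
\[
q_{00}=\rho,\qquad q_{01}=\tau,\qquad q_{10}=(\rho,\zeta),\qquad q_{11}=\big(\rho,(\zeta_S+z^S)_S\big),
\]
and pad these words to a common length with fresh uniform bits. Each is uniform. With $g_{00}=0$, $g_{01}=\varphi$ and $g_{10}(\rho,\zeta)=g_{11}(\rho,\zeta)=\sum_S\zeta_S\psi_S(\rho)$, we have $\sum_vg_v(q_v)=g(z)$. Finally, draw a uniform $v_0\in\bbF_2^2$, and set $w_v=(v+v_0,q_{v+v_0})$ and $g'(v,q)=g_v(q)$.
\end{proof}

\subsection{Reduction to degree one}
Isotropy will require the coefficient of a label $\sigma\in\bbF_2^h$ to range over all of $\bbF_2^h$. Logarithmic degree is therefore not enough, and we lower it to one.

\begin{proposition}\label{affine}
For large $h$ there are $n\le\exp\exp(O((\log\log h)^2))$ and bijections $\pi_\alpha$ of $\bbF_2^n$, indexed by $\alpha\in\bbF_2^h$, with the following properties. We have $\pi_\alpha(\rho)\ne\pi_{\alpha'}(\rho)$ whenever $\alpha\ne\alpha'$. For every $f:\bbF_2^h\to\bbF_2$ there are $\varphi,\psi:\bbF_2^n\to\bbF_2$ and $\chi:\bbF_2^n\to\bbF_2^h$ such that
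\begin{equation}\label{key}
f(\alpha)=\varphi(\pi_\alpha(\rho))+\psi(\rho)+\alpha\cdot\chi(\rho)\qquad\text{for all }\alpha,\rho .
\end{equation}
\end{proposition}

\begin{proof}
We maintain a uniform seed $\rho$, a word $\gamma=\gamma(\rho)\in\bbF_2^\ell$, and a message $\tau=\tau(\alpha,\rho)$ that is uniform for every $\alpha$. None of these depends on $f$. We also maintain, for every $f$, an identity
\begin{equation}\label{inv}
f(\alpha)=\varphi(\tau)+\sum_{|S|\le2^j}\alpha^S\psi_S(\gamma),\qquad\deg\psi_S\le k .
\end{equation}
Lemma \ref{reduce}, with $h$ variables and degree $h$, provides this with $j=\log_2\log h+O(1)$, $\log k=O(\log h)$ and $\log\ell=O(\log^3h)$.

Suppose that $j\ge1$. Split each $S$ with $2^{j-1}<|S|\le2^j$ into sets $S'$ and $S''$ of size at most $2^{j-1}$. Apply Lemma \ref{four} to $z=\gamma$, with a fresh seed for each $S$. Append all four words to $\gamma$, and append only $w_{(\alpha^{S'},\alpha^{S''})}$ to the message. Given $\alpha$ and the old seed, the words added to the message are independent and uniform. So the new message is uniform.

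Let $g'$ correspond to $g=\psi_S$, and write $g'_v=g'(w_v)$. Interpolation on $\bbF_2^2$ gives
\[
g'\big(w_{(\alpha^{S'},\alpha^{S''})}\big)=g'_{00}+\alpha^{S'}(g'_{10}+g'_{00})+\alpha^{S''}(g'_{01}+g'_{00})+\alpha^S\psi_S(\gamma).
\]
The left side is a function of the new message, and each $g'_v$ has degree $k^{O(1)}$ in the new word $\gamma$. Thus \eqref{inv} holds with $j-1$ in place of $j$.

There are $h^{O(\log h)}$ sets $S$. One round therefore multiplies $\log k$ by at most a constant, and replaces $\log\ell$ by $O(\log^2k\,\log\ell+\log^2h)$. We reach $j=0$ after $O(\log\log h)$ rounds, during which $\log k\le(\log h)^{O(1)}$. The final seed length $n$ therefore satisfies $\log n\le(\log h)^{O(\log\log h)}$.

For each $\alpha$, the fibers of $\rho\mapsto\tau$ have equal size. Numbering the elements of each fiber extends this map to a bijection $\pi_\alpha$, and \eqref{inv} becomes \eqref{key}. The first $h$ bits of $\pi_\alpha(\rho)+\rho$ equal $\alpha$, which proves the remaining claim.
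\end{proof}

\section{The abstract framework}
The abstract framework of \cite{CA16,CA17} allows the blocks in \eqref{Adef} to be drawn from any distribution $F$ with $\bbE(BB^*)=I$. The local coherence $\Gamma(F,\Delta)$ is the larger of
\[
\operatorname{ess\,sup}\|BB^*P_\Delta\|_{\infty\to\infty}\qquad\text{and}\qquad\sup_{\|z\|_\infty=1}\max_i\bbE|e_i^*BB^*P_\Delta z|^2 .
\]
Let $s=|\Delta|\ge2$, $m\le N$ and $L=\log(N/\epsilon)+\log(s)\log(s/\epsilon)$. Their recovery theorem states that, for each $x$, the condition $p\gtrsim\Gamma(F,\Delta)L$ gives $\|x-\hat x\|_2\lesssim\|x-P_\Delta x\|_1+\sqrt s\,\eta$ with probability at least $1-\epsilon$. An orthonormal sparsity basis $\Psi$ is included by replacing $B$ with $\Psi^*B$.

\begin{theorem}\label{walsh}
For large $h$ there exist $C$ and $N=2TC$ satisfying \eqref{size}, coordinate projections $H_1,\ldots,H_C$ that sum to $I$, an orthogonal matrix $\Psi$, and a partition $\cI$ into $D=2C$ levels of size $T$, with the following properties. Let $a$ be a uniformly random row of the Walsh--Hadamard matrix of order $N$, and let $F$ be the law of $\Psi^*[\,H_1a\,|\cdots|\,H_Ca\,]$.
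\begin{enumerate}
\item[(a)] We have $\Gamma(F,\Delta)\le4$ for every $\Delta$ with one point in each level. Hence, if $L\lesssim p\le2T$, then for each $x$ the bound \eqref{err} holds with $s=D$ and $\lambda=1$, with probability at least $1-\epsilon$.
\item[(b)] If $p\le T^{1/3}$, then with probability at least $1-T^{-1/3}$ the kernel of $A$ contains a vector with exactly one nonzero entry in each level.
\end{enumerate}
\end{theorem}

\begin{proof}
Index the coordinates by $(\rho,b,\sigma)\in\bbF_2^n\times\bbF_2\times\bbF_2^h$, and the levels by $(\rho,b)$. For $c\in\bbF_2^n$, let $H_c$ project onto the coordinates with $\rho=c$. Define $\Psi$ by
\[
\widetilde{\Psi x}(\rho,0,\alpha)=\tilde x(\rho,0,\alpha),\qquad\widetilde{\Psi x}(\rho,1,\alpha)=\tilde x(\pi_\alpha(\rho),1,\alpha).
\]
It is orthogonal because it permutes the entries of $\tilde x$. For the row $a(\rho,b,\sigma)=(-1)^{\zeta\cdot\rho+\xi b+\alpha\cdot\sigma}$, sensor $c$ records
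\[
a^*H_c\Psi x=(-1)^{\zeta\cdot c}\big(\tilde x(c,0,\alpha)+(-1)^\xi\tilde x(\pi_\alpha(c),1,\alpha)\big).
\]
Each level occurs for exactly one $c$. So each row of $BB^*$ is supported on two levels, where its entries are $\pm1$. This gives $\|BB^*P_\Delta\|_{\infty\to\infty}\le2$ and proves (a).

In (b), the sampled values $\alpha_1,\ldots,\alpha_p$ are distinct with probability at least $1-p^2/T$. In that case choose $f$ with $f(\alpha_j)=\xi_j$ for all $j$, apply Proposition \ref{affine}, and put
\[
x(\rho,0,\sigma)=(-1)^{\psi(\rho)}\mathbf 1[\sigma=\chi(\rho)],\qquad x(\rho,1,\sigma)=-(-1)^{\varphi(\rho)}\mathbf 1[\sigma=0].
\]
By \eqref{key}, every measurement of $x$ is zero.
\end{proof}

\section{Results for diagonal sensor profile matrices}
We now prove Theorem \ref{main}. In Theorem \ref{walsh}, the basis $\Psi$ let each sample combine the levels in its own way. With diagonal profiles and the canonical basis, all samples combine the levels through one fixed matrix, up to signs. We therefore put all the required relations into the kernel of that matrix, and make this kernel too small to affect any fixed signal. Throughout, $h$ is sufficiently large.

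\subsection{Levels and cells}
Let $Z=\bbF_2^n\times\bbF_2$, and call the last bit of a point its \emph{side}. For each $\alpha$, the pairs $\{(\rho,0),(\pi_\alpha(\rho),1)\}$ partition $Z$. Pairs belonging to different values of $\alpha$ share at most one point.

Put $r=16h$, and identify $\bbF_2^r$ linearly with the field $\bbF$ of order $T^{16}$. The levels are indexed by $\cD=Z^{rh}$, and the coordinates by $\cD\times\bbF_2^h$. Thus $D=2^{16h^2(n+1)}$. The bound \eqref{size} holds, and in particular $\log D\le T$.

List the sides of the components of $d\in\cD$ as $b(d)\in\bbF_2^{rh}=\bbF^h$, and let $b_1(d)\in\bbF$ be the first coordinate. An \emph{$\alpha$-cube} is a product of $rh$ pairs belonging to $\alpha$. The map $b$ is a bijection from each $\alpha$-cube onto $\bbF^h$.

Fix a set $Y\subset\bbF$ of size $T^3$, and let $\cJ=\bbF_2^h\times Y$, so that $|\cJ|=T^4$. For $y\in Y$, let $L_y$ be the $\bbF$-line spanned by $(1,y,\ldots,y^{h-1})$. For $i=(\alpha,y)\in\cJ$, an \emph{$i$-cell} is the part of an $\alpha$-cube that $b$ maps to a given coset of $L_y$. The $i$-cells partition $\cD$ into sets of size $T^{16}$, and $b_1$ is a bijection from each of them onto $\bbF$.

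If $i\ne i'$, then an $i$-cell and an $i'$-cell share at most one point. Indeed, cubes with different $\alpha$ share at most one point, and so do cosets of different lines.

\begin{lemma}\label{steer}
Let $i_j=(\alpha_j,y_j)$, $j=1,\ldots,p$, be distinct elements of $\cJ$ among which no value of $\alpha$ occurs more than $h$ times. Let $\xi_1,\ldots,\xi_p\in\bbF_2^r$. Then there are $\varphi:\cD\to\bbF_2$ and $\chi:\cD\to\bbF_2^h$ such that, for each $j$, the function
\[
d\mapsto\varphi(d)+\alpha_j\cdot\chi(d)+\xi_j\cdot b_1(d)
\]
is constant on every $i_j$-cell.
\end{lemma}

\begin{proof}
Fix $\alpha$. The lines $L_{y_j}$ with $\alpha_j=\alpha$ are linearly independent, by the Vandermonde determinant. So there is $f(\alpha)\in\bbF_2^{rh}$ such that $f(\alpha)\cdot v=\xi_j\cdot v_1$ for all such $j$ and all $v\in L_{y_j}$. Consequently $f(\alpha_j)\cdot b+\xi_j\cdot b_1$ is constant on $i_j$-cells.

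Apply Proposition \ref{affine} to each coordinate $f_l$ of $f$, obtaining $\varphi_l,\psi_l,\chi_l$. Define $(\varphi'_l,\chi'_l)$ on $Z$ to be $(\psi_l(\rho),\chi_l(\rho))$ at $(\rho,0)$ and $(\varphi_l(\rho),0)$ at $(\rho,1)$. By \eqref{key}, the function $\varphi'_l+\alpha\cdot\chi'_l+f_l(\alpha)\cdot\mathrm{side}$ is constant on each pair belonging to $\alpha$. Put $\varphi(d)=\sum_l\varphi'_l(d_l)$ and $\chi(d)=\sum_l\chi'_l(d_l)$. Then $\varphi+\alpha\cdot\chi+f(\alpha)\cdot b$ is constant on each $\alpha$-cube, and the claim follows.
\end{proof}

\subsection{Sensor profiles and sampling distribution}
Given signs $\theta_i:\cD\to\{-1,1\}$ for $i\in\cJ$, let $\Pi_i$ be the orthogonal projection onto the span of the vectors $\theta_i\mathbf 1_Q$, where $Q$ runs over the $i$-cells. Let $\Pi$ be the orthogonal projection onto the sum of these spaces. For $g\in\bbC^\cD$, define
\[
\|g\|_{(i)}=\Big(\sum_{i\text{-cells }Q}\|P_Qg\|_1^2\Big)^{1/2}.
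\]
Note that $\|g\|_{(i)}\le T^8\|g\|_2$.

\begin{lemma}\label{signs}
The signs can be chosen so that, for all $d\in\cD$ and $i\in\cJ$,
\[
\Pi_{dd}\le2T^{-12},\qquad\|(\Pi-\Pi_i)e_d\|_{(i)}\le3T^{-2}.
\]
\end{lemma}

\begin{proof}
Draw all the signs independently. Let $\Phi$ have the columns $T^{-8}\theta_i\mathbf 1_Q$, for $i\in\cJ$ and $i$-cells $Q$. It has at most $D$ columns, its rows are independent with squared norm $T^{-12}$, and $\bbE\Phi^*\Phi=I$. By \eqref{chernoff}, the bound $\|\Phi^*\Phi-I\|\le T^{-4}$ fails with probability at most $2D\exp(-T^4/3)<1$. Fix signs for which it holds.

We have $\Pi=\Phi(\Phi^*\Phi)^{-1}\Phi^*$ and $\|\Phi^*e_d\|_2=T^{-6}$. This gives the first bound. It also gives $\|(\Pi-\Phi\Phi^*)e_d\|_2\le2T^{-10}$, and so $\|(\Pi-\Phi\Phi^*)e_d\|_{(i)}\le2T^{-2}$.

Next, $\Phi\Phi^*=\sum_{i'}\Pi_{i'}$. For $i'\ne i$, the vector $\Pi_{i'}e_d$ has $T^{16}$ entries of modulus $T^{-16}$, all in different $i$-cells. Thus $\|\Pi_{i'}e_d\|_{(i)}=T^{-8}$, and these vectors contribute at most $T^{-4}$ in total.
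\end{proof}

Let $\Lambda$ be the diagonal matrix with $\Lambda_{dd}=(1-\Pi_{dd})^{1/2}\in[2^{-1/2},1]$. Let $O$ be an orthogonal $D\times D$ matrix, to be chosen in \S\ref{distinct}. Define
\[
V=O(I-\Pi)\Lambda^{-1},\qquad H_c=\sum_{d\in\cD}V_{c,d}P_{I_d},\quad c=1,\ldots,D .
\]
The matrix $K=V^*V=\Lambda^{-1}(I-\Pi)\Lambda^{-1}$ has unit diagonal, so \eqref{iso} holds. Moreover,
\begin{equation}\label{Kbounds}
\|K\|\le2,\qquad|K_{dd'}|\le2|\Pi_{dd'}|\quad\text{for }d\ne d' .
\end{equation}

To draw $a\sim G$, choose independently and uniformly an index $i=(\alpha,y)\in\cJ$, a vector $\xi\in\bbF_2^r$, and a sign $\omega_Q$ for each $i$-cell $Q$. Writing $Q(d)$ for the $i$-cell containing $d$, put
\[
a(d,\sigma)=u(d)(-1)^{\alpha\cdot\sigma},\qquad u(d)=\theta_i(d)\,\omega_{Q(d)}\,(-1)^{\xi\cdot b_1(d)} .
\]
Given $i$, the product $u(d)u(d')$ has mean zero for $d\ne d'$. This follows from the signs $\omega_Q$ if the cells differ, and from the choice of $\xi$ otherwise. Since $\alpha$ is uniform, $G$ is isotropic.

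The block $B$ associated with $a$ acts by
\begin{equation}\label{block}
B^*x=VS_ax,\qquad(S_ax)(d)=u(d)\,\tilde x(d,\alpha).
\end{equation}
In particular, under identical sampling every column of $A$ has norm one.

\subsection{Identical sampling}
\begin{proof}[Proof of Theorem \ref{main}(b)]
Here $p\le2T$. Two of the sampled indices coincide with probability at most $2T^{-2}$. Some value of $\alpha$ occurs more than $h$ times with probability at most $T\binom{2T}{h}T^{-h}\le4^h/h!$. For large $h$, these probabilities sum to at most $1/T$.

Outside these events, apply Lemma \ref{steer} to the sampled $i_j$ and $\xi_j$, and set
\[
x(d,\sigma)=\Lambda_{dd}(-1)^{\varphi(d)}\mathbf 1[\sigma=\chi(d)] .
\]
For the $j$th sample,
\[
(\Lambda^{-1}S_{a_j}x)(d)=\theta_{i_j}(d)\,\omega_{Q(d)}\,(-1)^{\varphi(d)+\alpha_j\cdot\chi(d)+\xi_j\cdot b_1(d)} .
\]
This is $\theta_{i_j}$ times a function constant on $i_j$-cells, so it lies in the range of $\Pi$. Hence $B_j^*x=0$ for every $j$.
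\end{proof}

This kernel vector depends on the samples. For a vector chosen in advance, we have the following concentration bound.

\begin{lemma}\label{conc}
Let $1\le k\le T$, and let $q\in\bbC^N$ have at most $k$ nonzero entries in each level. If $M$ is the average of $p'$ independent copies of $BB^*$, then
\[
\bbP\big(\|Mq-q\|_\infty>\|q\|_\infty/8\big)\le8N\exp(-c_0p'/k),
\]
where $c_0>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Assume that $\|q\|_\infty=1$, so that $|\tilde q|\le k$. Fix $(d,\sigma)$. By \eqref{block},
\[
(BB^*q)(d,\sigma)=(-1)^{\alpha\cdot\sigma}\sum_{d'}K_{dd'}u(d)u(d')\tilde q(d',\alpha)=X_0+X_1+X_2 .
\]
Here $X_0$ is the term $d'=d$, $X_1$ collects the other terms in $Q(d)$, and $X_2$ collects the rest.

By orthogonality of the characters, $\bbE X_0=q(d,\sigma)$ and $\bbE|X_0|^2\le k$. Also $|X_0|\le k$.

The vector $\Pi_ie_d$ is supported on $Q(d)$ and has $\ell^1$ norm one. Lemma \ref{signs} and \eqref{Kbounds} therefore give $|X_1|\le2k(1+3T^{-2})\le3k$. Given $i$, the signs $u(d)u(d')$ with $d'\in Q(d)\setminus\{d\}$ are orthonormal functions of $\xi$ with mean zero. Hence $\bbE X_1=0$ and
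\[
\bbE|X_1|^2\le4k^2\|\Pi e_d\|_2^2=4k^2\Pi_{dd}\le1 .
\]

Given $i$ and $\xi$, the variable $X_2$ is a linear combination of the independent signs $\omega_{Q(d)}\omega_Q$, $Q\ne Q(d)$. The $\ell^2$ norm of its coefficients is at most $2k\|(\Pi-\Pi_i)e_d\|_{(i)}\le1$.

Apply Bernstein's inequality to the average of $X_0+X_1$, and Hoeffding's inequality conditionally to the average of $X_2$, treating real and imaginary parts separately. Each average deviates from its mean by more than $1/16$ with probability at most $4\exp(-c_0p'/k)$. A union bound over $(d,\sigma)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
We use the golfing scheme of \cite{Gross,CP}. Put $k=\min\{T,\lfloor\lambda s/D\rfloor\}$. Choose $\Delta$ with $|\Delta|\le s$ and at most $k$ points in each level, such that $\|x-P_\Delta x\|_1=\sigma_{s,\lambda,\cI}(x)_1$. The hypothesis gives $p\gtrsim k\log N\log(N/\epsilon)$.

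By \eqref{Kbounds} and \eqref{block}, $\|B^*P_\Delta\|^2\le2k$. So \eqref{chernoff} shows that, with probability at least $1-\epsilon/2$,
\begin{equation}\label{cond}
\|P_\Delta z\|_2\le\sqrt2\,\|AP_\Delta z\|_2\qquad\text{for all }z .
\end{equation}

Let $\nu=\lceil\log_2N\rceil$. Take disjoint batches of samples, of sizes $p_l=\lfloor p/(2\nu)+2^{-l-1}p\rfloor$ for $l=1,\ldots,\nu$. Then $p_l\gtrsim k\log(N/\epsilon)$ and $p/p_l\le2^{l+1}$. Let $M_l$ be the average of $B_jB_j^*$ over batch $l$, and define
\[
q_0=\operatorname{sgn}(P_\Delta x),\qquad q_l=P_\Delta(I-M_l)q_{l-1},\qquad v=\sum_{l=1}^\nu M_lq_{l-1}.
\]
The vector $q_{l-1}$ is independent of batch $l$. By Lemma \ref{conc}, with probability at least $1-\epsilon/2$ we have $\|(I-M_l)q_{l-1}\|_\infty\le\|q_{l-1}\|_\infty/8$ for all $l$. It follows that $\|q_l\|_\infty\le8^{-l}$ and
\[
\|q_0-P_\Delta v\|_2=\|q_\nu\|_2\le\tfrac14,\qquad\|P_{\Delta^c}v\|_\infty\le\tfrac17 .
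\]
Furthermore $v=A^*w$, where $w_j=\sqrt p\,p_l^{-1}B_j^*q_{l-1}$ for $j$ in batch $l$, and $w_j=0$ for unused samples. Thus
\[
\|w\|_2^2=\sum_l\frac p{p_l}\langle M_lq_{l-1},q_{l-1}\rangle\le\frac98\,s\sum_l2^{l+1}64^{1-l}\lesssim s .
\]

Let $g=\hat x-x$, so that $\|Ag\|_2\le2\eta$. From $\|\hat x\|_1\le\|x\|_1$ we obtain
\begin{align*}
\|P_{\Delta^c}g\|_1&\le2\|P_{\Delta^c}x\|_1+|\langle q_0,g\rangle|\\
&\le2\|P_{\Delta^c}x\|_1+2\eta\|w\|_2+\tfrac14\|P_\Delta g\|_2+\tfrac17\|P_{\Delta^c}g\|_1 .
\end{align*}
Since $A$ has unit columns, \eqref{cond} gives $\|P_\Delta g\|_2\le\sqrt2\,(2\eta+\|P_{\Delta^c}g\|_1)$. As $\sqrt2/4+1/7<1/2$, these two inequalities imply \eqref{err}.
\end{proof}

\subsection{Distinct sampling}\label{distinct}
Parts (a) and (b) hold for any orthogonal $O$. We now choose it so that the profiles are flat.

\begin{proof}[Proof of Theorem \ref{main}(c)]
Let $O$ be the normalized Walsh--Hadamard matrix of order $D$, with independent random signs on its columns. Each entry of $O\Pi$ is a Rademacher sum of variance at most $2T^{-12}/D$. It exceeds $D^{-1/2}$ in modulus with probability at most $2\exp(-T^{12}/4)<D^{-2}$. So we may fix the signs in such a way that $|V_{c,d}|\le3D^{-1/2}$ for all $c$ and $d$.

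The vector $\sqrt C H_c^*a$, with $c$ uniform, is then isotropic and has entries of modulus at most $3$. By \cite[Theorem 12.31]{FR}, a normalized matrix with $m\gtrsim s\log^4N$ independent isotropic rows of this kind has $\delta_{2s}\le1/3$ with probability at least $1-N^{-\ln^3N}$. This bound on $\delta_{2s}$ implies uniform recovery by \eqref{BP} \cite[Theorem 6.12]{FR}.
\end{proof}

\subsection{Discussion}
Theorem \ref{main}(b) is sharp up to one logarithm. We have $\|BB^*\|\le2T$, so by \eqref{chernoff} the matrix $A$ is well conditioned on all of $\bbC^N$, with probability at least $1-\epsilon$, once $m\gtrsim N\log(N/\epsilon)$. For this system, uniform recovery of vectors with one nonzero entry per level therefore costs about as much as recovery of arbitrary vectors.

The example also bears on the parameter $\Upsilon_{\mathrm{identical}}$ of \cite{CA16}, which here equals $\Upsilon=\max_d\sum_{d'}|K_{dd'}|$. Each off-diagonal entry of $A^*A$ is an entry of $K$ times an average of $p$ independent mean-zero signs. Suppose that $p\gtrsim\Upsilon^2\log N$. Hoeffding's inequality and Gershgorin's theorem then exclude, with high probability, every kernel vector with one nonzero entry per level. Theorem \ref{main}(b) thus forces $\Upsilon\gtrsim\sqrt{T/\log N}$. So part (a) does not follow from the guarantee in \cite{CA16}, and optimal nonuniform recovery is possible even when $\Upsilon_{\mathrm{identical}}$ is super-polylogarithmic.

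Three questions remain open.
\begin{itemize}
\item Can a separation occur with Fourier sampling, diagonal profiles and the canonical basis together? Each of our two examples gives up one of these.
\item Can it occur for diagonal profiles when the signal class consists of all $s$-sparse vectors? Our nonuniform guarantees rely on the bound on the sparsity in each level.
\item Can the gap be a fixed power of $N$? Ours exceeds every power of $\log N$, but we do not obtain a power of $N$.
\end{itemize}

\end{document}
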